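# Counting Past One Third: Unconditionally Private Noisy Sums with Many Byzantine Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give protocols by which $n$ participants release an $(\epsilon,\delta)$-differentially private count of their bits. Byzantine participants cannot block the answer, and can move it only slightly further than they could by lying about their own bits. We assume synchronous secure channels and a static adversary, but no setup and no computational hardness. The protocol of Dwork, Kenthapadi, McSherry, Mironov and Naor needs fewer than $n/3$ faults. With a broadcast channel we tolerate *any* constant fraction of faults below one, with additional error $O(\log(1/\delta)/\epsilon^2)$ for $\epsilon\le1$ and $\delta\le 1/n$. Without broadcast, when the answer goes to a single untrusted analyst, we tolerate any constant fraction below one half, and the error grows by a factor $O(\log^4 n)$. Both protocols have polynomial cost and take $O(n^2)$ rounds in the worst case.

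One half is the right threshold without broadcast: privacy against a fraction $1/2+\beta$ forces error $\Omega(\beta n)$ when $\epsilon\le\beta/10$ and $\delta\le1/(20n)$. For general queries of sensitivity one, the thresholds remain one third without broadcast and one half with it.

## 1 Introduction

Much of private data analysis can be carried out with a single primitive, the noisy sum [5]. Dwork, Kenthapadi, McSherry, Mironov and Naor [17] showed how the owners of the data can compute noisy sums with no curator. Their protocol protects each individual from the faulty participants, and it protects the answer from them as well. It needs more than two thirds of the participants to be honest. As they observe, this is hard to ensure when people decide for themselves whether to take part.

The fraction comes from secure computation, where one third is the general limit over point-to-point channels [4] and one half is the limit with broadcast [23, 16]. But differential privacy asks for less than secure computation does, and a sum is a very special function. How many faults can a noisy sum really withstand?

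Suppose that $f$ participants are faulty and the honest bits add up to $S$. Even a trusted curator can be driven anywhere in $[S,S+f]$. We therefore define the *error* of an answer as its distance from this interval. The table shows the fraction of faults up to which privacy and polylogarithmic error can be had together, unconditionally, for small constant $\epsilon$ and polynomially small $\delta$.

| | Point-to-point channels, one analyst | With broadcast |
|---|---|---|
| All queries of sensitivity one | $1/3$ | $1/2$ |
| Counts | $1/2$, up to $O(\epsilon)$ | $1$ |

Our contribution is the second row (Theorems 1, 2 and 3). The first row follows from known ideas, and we prove its lower bounds for comparison (Theorem 4). Theorem 1 also separates the two roles of the threshold. It gives privacy against $t$ participants together with the analyst, and accuracy against $b$ participants, whenever $n-t-b$ exceeds a polylogarithmic multiple of $1/\epsilon^2$. For instance, privacy can hold against 90% of the participants and accuracy against 9%.

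The protocol of [17] checks every summand by verifiable secret sharing, which is unavailable at these thresholds. We never check a summand. We make sure instead that honest contributions cannot be *removed*, and that the total number of contributions is right.

**Structure of the Protocols**

1. **Deposit Tokens:** Each participant anonymously deposits many random tokens, each colored 0 or 1.
2. **Audit on Failure:** If the deposit fails, everything about it is revealed. No data have been used, so this is harmless, and it exposes a faulty participant or link.
3. **Withdraw Tokens:** Each participant takes back, under her own name, all but a few of her tokens. The colors of those she leaves are her ballot. The withdrawn tokens say almost nothing about it.
4. **Tally or Restart:** If the withdrawals are in order, the remaining tokens are counted. Otherwise a fault is exposed and the protocol starts again.

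Each setting adds one difficulty. Without broadcast, a dishonest analyst can accuse honest participants one at a time and compare successive tallies. We defeat this with noise that is refreshed on several time scales, supplied by participants whom the analyst cannot single out. With broadcast and a faulty majority, everyone must agree on who owns a withdrawn token, although no vote on the matter can be trusted. We give each anonymous token a certificate that can be judged without a majority.

Several ingredients are old. Anonymous transmission by cancelling pads is due to Chaum [11], its power-sum form to Bos and den Boer [8], and auditing a failed transmission of random messages appears in [22, 24]. Removing disputed links is dispute control [1]. Our certificates adapt pseudosignatures [12, 22] to an anonymous signer. Reading a tally from leftover tokens recalls Bingo Voting [6]. The noise combines shuffled randomized response [14] with the binary tree mechanism [18, 10].

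To our knowledge, no earlier protocol for noisy sums passes the general thresholds with unconditional privacy, guaranteed output and comparable error. Broadbent and Tapp [9] count votes with any number of faults, but a single participant can force an abort. Waidner and Pfitzmann [27] make anonymous transmission robust under computational assumptions. Ruffing et al. [24] point out that restarting an anonymous transmission with fixed messages can reveal the senders. Randomized response is private against everyone, but its noise is of order $\sqrt n/\epsilon$ and each fault has influence of order $1/\epsilon$ [2, 13]. The shuffle model [14, 15] assumes the anonymous channel. Practical aggregation protocols rely on cryptography [7, 3] or on a mostly honest group of servers [25, 28].

Our results concern feasibility, and they give up some features of [17]. The adversary is static. The cost is a large polynomial, and the number of rounds grows with the number of faults. Without broadcast, only the analyst gets an answer. With broadcast, faulty participants may choose their bits after seeing the noisy honest count.

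Section 2 sets out the model and the common tools. Sections 3 and 4 give the two protocols, Section 5 the lower bounds, and Section 6 some extensions.

## 2 Model and Tools

*Model of Computation.* Participant $j\in\{1,\dots,n\}$ holds a bit $x_j$. There is also an analyst, who has no input. Communication is synchronous, every pair has a secure channel, and executions have bounded length. The adversary picks the faulty set in advance, is computationally unbounded, and may speak last in each round. We write $H$ for the set of honest participants, $f=n-|H|$ and $S=\sum_{j\in H}x_j$. Missing or malformed messages are given default values unless we say otherwise.

*Privacy.* A protocol is $(t,\epsilon,\delta)$-*private* if the following holds for every adversary controlling the analyst and at most $t$ participants. Whenever $x$ and $x'$ differ only at one honest participant, every set $\mathcal E$ of views of the adversary satisfies
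$$\Pr[\mathrm{view}(x)\in\mathcal E]\le e^\epsilon\Pr[\mathrm{view}(x')\in\mathcal E]+\delta .$$
This is the approximate indistinguishability of [17], applied to a coalition's view as in [2].

Throughout Sections 2–4 we take $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/n$. We put $\lambda=\ln(10n^2/\delta)$, which is $O(\log(1/\delta))$. An execution consists of at most $n^2$ *runs*.

### 2.1 Mixing with Power Sums

Let $N$ bound the number of items to be transmitted. Identify their alphabet $\Sigma$ with a set of nonzero elements of $\mathrm{GF}(q)$, for a prime $q>2N$. For an integer-valued function $\mu$ on $\Sigma$, such as a multiset, let
$$\mathrm{Enc}(\mu)=\Big(\sum_z\mu(z)z^k\Big)_{k=1,\dots,4N}.$$
Call $\mu$ *sparse* if it has at most $2N$ nonzero values, all in $[-N,N]$. By the Vandermonde determinant, Enc is injective on sparse functions. A multiset of known size at most $N$ can be decoded in expected polynomial time, using Newton's identities and root finding.

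In a *mix*, each pair of neighbors $j<k$ shares a fresh uniform *pad* $r_{jk}\in\mathrm{GF}(q)^{4N}$, chosen by $j$. We set $r_{kj}=-r_{jk}$, and pads between non-neighbors are zero. Participant $j$ sends
$$y_j=\mathrm{Enc}(\text{her items})+\sum_k r_{jk}.$$
If everyone complies, $\sum_j y_j$ decodes to the *list* of all items, as a multiset. If a set of participants is connected by secret pads, their messages are uniform subject to their sum.

An adversary that cannot see the honest items can spoil a mix, but cannot delete or copy an item.

**Lemma 1.** *Let $\mu_H$ consist of at most $N$ independent uniform items of $\Sigma$, and let $\Delta$ be independent of them. Except with probability $3N^2/|\Sigma|$, the items are distinct, and any multiset $L$ of size at most $N$ with $\mathrm{Enc}(L)=\mathrm{Enc}(\mu_H)+\Delta$ contains each of them exactly once.*

*Proof.* Fix $\Delta$. At most one sparse $\mu$ has $\mathrm{Enc}(\mu)=\Delta$. Since $L-\mu_H$ is sparse, it equals $\mu$. The items are distinct and avoid the support of $\mu$, except with probability $(N^2/2+2N^2)/|\Sigma|$. □

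We take $|\Sigma|$ to be the least even integer above $100N^5/\delta$, and give half of its elements each color.

### 2.2 Ballots and Binomials

Each protocol specifies an integer $h\le n$ and a family $\mathcal I$ of fewer than $4n$ intervals. Every ballot number $s$ lies in exactly $\Lambda$ of these intervals. Put
$$D_0=2^{10}\Lambda^4\lambda/\epsilon^2,\qquad p=4D_0/h,\tag{1}$$
and assume $p\le1/2$.

Before the first run each participant draws a secret *seed*. It makes her a *decoy* with probability $p$, and it contains a fair coin $\xi_{j,I}$ for each $I\in\mathcal I$. Her $s$th *ballot* is a string of $\Lambda$ bits. A decoy's ballot is $(\xi_{j,I})_{I\ni s}$. Anyone else's is $\Lambda$ copies of $x_j$. In both protocols it suffices to consider $s\le n$.

A tally is *sound* if, for some $s$, it consists of the bits of all honest $s$th ballots and at most $\Lambda f$ other bits. If the tally contains $\Lambda Y$ ones, the *answer* is $(Y-np/2)/(1-p)$.

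**Lemma 2.** *Except with probability $\delta/4$ over the seeds, every sound tally gives an answer with error at most $fp+8\sqrt{np\lambda}$.*

*Proof.* Let $c_j$ be the fraction of ones in $j$'s $s$th ballot. It has mean $(1-p)x_j+p/2$ and variance at most $p$. With $Z=\sum_{j\in H}(c_j-\mathbb E c_j)$, the answer equals
$$S+\frac{A-fp/2}{1-p}+\frac{Z}{1-p}$$
for some $A\in[0,f]$. The middle term lies in $[-fp,f+fp]$. Since $np\ge\lambda$, Bernstein's inequality gives $\Pr[|Z|>4\sqrt{np\lambda}]\le2e^{-3\lambda}$. Take a union bound over $s$. □

For a set $J$ of participants, let $D$ be its number of decoys and $Z_I$ the sum of their coins for $I$. Call $J$ *typical* if $D\ge D_0$ and $|Z_I-D/2|\le\sqrt{D\lambda}$ for all $I$. A fixed set of size at least $h-1$ has at least $2D_0$ decoys in expectation. By the Chernoff and Hoeffding bounds, it satisfies
$$\Pr[J\text{ is not typical}]\le e^{-D_0/4}+8ne^{-2\lambda}\le9ne^{-2\lambda}.\tag{2}$$

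Let $B_D$ be the distribution of the sum of $D$ fair coins. If $D\ge D_0$ and $|z-D/2|\le\sqrt{D\lambda}$, then
$$B_D(z)\le e^{\epsilon/(2\Lambda)}B_D(z\pm\Lambda).\tag{3}$$
Indeed, all points between $z$ and $z\pm\Lambda$ are within $u=2\sqrt{D\lambda}\le D/4$ of $D/2$. Adjacent probabilities there have ratio at most $(D/2+u)/(D/2-u)\le e^{8u/D}$. By (1), $8\Lambda u/D\le\epsilon/(2\Lambda)$.

### 2.3 Voting by Withdrawal

Put
$$\theta=\epsilon/(8\Lambda n^4),\qquad M=\lceil16\lambda/\theta^2\rceil,\qquad \eta=2\theta\Lambda n^3=\epsilon/(4n).$$
A *bag* is a sequence of $M$ independent uniform tokens. To cast a ballot, a participant takes its bits in order. For each bit she chooses a uniformly random unused position of her bag with that color. She *leaves* these $\Lambda$ tokens, and her *withdrawal* is the sequence of the others. If the bag lacks the colors, she sends nothing. A withdrawal is *balanced* if each color occurs in it between $(1-\theta)M/2$ and $(1+\theta)M/2$ times.

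**Lemma 3.** *(a) Except with probability $\delta/4$, all honest withdrawals in an execution are balanced.*

*(b) There is a number $\kappa$ with the following property. Fix any ballot, any balanced withdrawal, and any $\Lambda$-tuple of tokens with the ballot's colors. The probability of making that withdrawal and leaving that tuple is within a factor $e^{2\theta\Lambda}$ of $\kappa$.*

*Proof.* There are at most $n^3$ bags. In each, the color counts are within $\theta M/4$ of $M/2$, except with probability $2e^{-2\lambda}$. Also $\Lambda\le\theta M/4$. This gives (a).

For (b), the tuple can be interleaved with the withdrawal in $M(M-1)\cdots(M-\Lambda+1)$ ways, and all bags are equally likely. Each of the $\Lambda$ choices is made among at least $(1-\theta)M/2$ and at most $(1+\theta)M/2+\Lambda$ positions. Both bounds are within a factor $e^{2\theta}$ of $M/2$. □

## 3 Counting Without Broadcast

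Suppose the analyst reports that $i$ has misbehaved and asks for a new run without her. Nobody else can tell which of the two is lying. If the others reuse their noise, the difference between the tallies is $i$'s ballot. If they draw fresh noise, the analyst can repeat the accusation against others and average the noise away.

We use the fact that participants leave but never return. The bit of $i$ affects an initial segment of the tallies, and such a segment is a union of few dyadic intervals. Accordingly, let $\Lambda=\lceil\log_2n\rceil+1$ and let $\mathcal I$ consist of the dyadic intervals of $\{1,\dots,2^{\Lambda-1}\}$. Set $h=n-t-b$ and $N=nM$.

Initially all participants are neighbors. A participant stops for good as soon as she has fewer than $n-b-1$ neighbors. She also stops after $n^2$ runs or $n$ ballots. The analyst keeps a set of *cut* pairs and the set $W$ of participants who have not been *expelled*. Expelling a participant cuts every pair containing her. A run is as follows.

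1. Each participant sends a signal to her neighbors, and drops those from whom she receives none.
2. Each participant draws a fresh bag. The bags are mixed, and each $y_j$ is sent to the analyst alone.
3. The analyst orders a *vote* if $\sum_{j\in W}y_j$ decodes to a list of $|W|M$ tokens, and an *audit* otherwise. Each participant repeats her order to her neighbors, and drops those who do not report the same order.
4. *In an audit,* each participant sends the analyst her bag and the pads she used. The analyst expels $j$ if these fail to reproduce $y_j$, or include a nonzero pad for a cut pair. It also cuts each pair with $r_{jk}\ne-r_{kj}$.
5. *In a vote,* each participant casts her next ballot and sends the withdrawal to the analyst. The analyst expels anyone whose withdrawal is malformed, contains an unlisted token, or contains a token that was withdrawn more than once. If nobody is expelled, the colors of the remaining tokens form the tally, and the protocol ends.
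6. The analyst tells each participant which of her pairs are cut, and she drops those neighbors.

**Theorem 1.** *Let $h=n-t-b>0$ and suppose that (1) gives $p\le1/2$. The protocol is $(t,\epsilon,\delta)$-private. If the analyst is honest and $f\le b$, then with probability at least $1-\delta$ it obtains, within $O(fn+1)$ rounds, an answer with error*
$$O\left(\sqrt{\frac nh}\cdot\frac{\log^2n\,\log(1/\delta)}{\epsilon}+\frac fh\cdot\frac{\log^4n\,\log(1/\delta)}{\epsilon^2}\right).$$
*Communication and expected running time are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

The cost is clear from the parameters. We prove accuracy first and then privacy.

### 3.1 Accuracy

Let the analyst be honest and $f\le b$. We show by induction on runs that no honest participant is expelled and that honest participants remain neighbors. In particular, none of them stops for lack of neighbors.

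Honest participants receive the same orders, pass every audit, and agree on their common pads. Suppose an audit expelled nobody and cut no new pair. Then all pads in $W$ would cancel, and the sum would have decoded to the union of the reported bags. So every audit expels a faulty participant or cuts a new pair containing one.

The difference between $\sum_{j\in W}y_j$ and the encoding of the honest bags depends only on pads and faulty messages. It is therefore independent of the honest bags, and Lemma 1 applies. The withdrawals that the faulty participants would send if a vote were ordered are also independent of these bags. They contain an honest token with probability at most $N^2/|\Sigma|$. Over all runs, these failures have probability below $\delta/4$. We exclude them, together with the failure in Lemma 3(a).

In a vote, each honest token now appears once on the list, and only its owner withdraws it. Hence only faulty participants are expelled. If nobody is, exactly $\Lambda|W|$ tokens remain, including all those left by honest participants. The tally is then sound.

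There are at most $f$ expulsions and $f(n-1)$ cuts. So the protocol ends within $fn+1\le n^2$ runs and $f+1\le n$ ballots. Lemma 2 gives the error bound.

### 3.2 Privacy: The Details

Fix an honest participant $i$ and inputs $x,x'$ that differ only at $i$. We may take the adversary to be deterministic and to know all other inputs. If $i$ is a decoy, her bit is never used. We therefore condition on her not being one.

The *crowd* $J$ is the set of honest neighbors of $i$. It shrinks as she drops them, except that we do not update it at the step at which she stops. Thus at all times
$$|J|\ge n-b-1-t=h-1.$$
In every earlier run, each member of the crowd has shared a pad with $i$ and received the same order as $i$. All orders and all changes of neighbors are determined by the adversary's messages.

We enlarge the view as follows.

- All pads not involving $i$ are disclosed.
- Participants who depart from the crowd do so one at a time. On departure, their seeds, bags, pads and other coins are disclosed.
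- If a member of the crowd stops in Step 3 and $i$ does not, the message she would have sent in Step 4 or 5 is disclosed.
- The view ends when $i$ stops. The bags and pads of any unfinished run are then disclosed.

**Lemma 4.** *Let $\omega$ be an enlarged view up to some moment, with crowd $J$ at that moment. Suppose that all withdrawals by $K=J\cup\{i\}$ in $\omega$ are balanced. There are numbers $g,V_1,V_2,\dots$, depending only on $\omega$, with the following property. Given the ballots of $K$, the probability of $\omega$ is zero unless their $s$th ballots contain $V_s$ ones in total, for each $s$ cast so far. In that case it is within a factor $e^\eta$ of $g$.*

*Proof.* The view is $\omega$ exactly when the disclosed coins have their recorded values and the members of $K$, on receiving the recorded messages, send the recorded replies. Given their ballots, this probability is a product over runs, times a factor for the disclosed seeds. A run in which $K$ has not voted contributes a factor that does not involve its ballots.

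In a run in which $K$ voted, the only undisclosed pads are $r_{ij}$ for $j\in J$. They make $(y_j)_{j\in K}$ uniform subject to its sum. So the recorded messages have a fixed probability if the union of the bags of $K$ is one particular multiset, and probability zero otherwise. Removing the recorded withdrawals from that multiset determines the tokens left by $K$. Let $V_s$ of them have color 1.

We sum over the ways of placing these tokens in the $\Lambda|K|$ ballot positions with matching colors. There are none unless the ballots contain $V_s$ ones, and otherwise their number does not depend on the ballots. By Lemma 3(b), each placement has probability within a factor $e^{2\theta\Lambda|K|}$ of $\kappa^{|K|}$. Multiply over at most $n^2$ runs. □

The adversary chooses the crowd while watching the tallies, and would like to empty it of decoys. The next lemma shows that it cannot.

**Lemma 5.** *The probability that all honest withdrawals are balanced but the final crowd is not typical is at most $\delta/2$.*

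*Proof.* Divide $H\setminus\{i\}$ into two classes according to the input bit. After $i$ stops, let the remaining members depart in order of index. List the seeds of each class in order of departure. The final crowd is then the union of a suffix of each list.

Consider a view, balanced so far, at which $j$ is about to depart. Let $k$ be any member of the crowd in $j$'s class. Exchanging their seeds preserves the prior probability and all ballot totals. By Lemma 4, it changes the joint probability of seeds and view by a factor of at most $e^{2\eta}$.

Now condition on the view and on the multiset of seeds remaining in each class. Averaging over $k$ shows that $j$ has seed $a$ with probability at most $e^{2\eta}$ times the relative frequency of $a$ in her class's multiset.

Fix a possible pair of lists and apply this bound at each departure. The product of the relative frequencies does not depend on how departures from the two classes interleave. It is the probability of obtaining these lists by ordering the two initial multisets uniformly. So the probability of obtaining them, with balanced withdrawals, is at most $e^{2\eta n}\le2$ times their probability as lists of independent seeds.

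There are at most $n^2$ pairs of suffixes. By (2), the probability in question is at most $18n^3e^{-2\lambda}\le\delta/2$. □

We now finish the proof of Theorem 1. Let $\omega$ be the complete enlarged view. It determines the final crowd $J$ and the number $s^*$ of ballots cast by $i$. Partition $\{1,\dots,s^*\}$ into a family $\mathcal D$ of at most $\Lambda$ dyadic intervals.

Define the *record* to be $\omega$ together with the seeds of $J$, omitting their coins for intervals in $\mathcal D$. Later ballots do not use the omitted coins, and $i$ sends nothing more. So the adversary's entire real view can be sampled from the record without knowing $x_i$.

Fix a record $\rho$ with balanced withdrawals. Under the prior, given the disclosed parts of the seeds, the sums $(Z_I)_{I\in\mathcal D}$ are independent with distribution $B_D$. For $s\le s^*$, let $I(s)$ be the interval of $\mathcal D$ containing $s$. The number of ones in the $s$th ballots of $J\cup\{i\}$ is
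$$\Lambda x_i+Z_{I(s)}+(\text{a number determined by }\rho).$$
Replacing $x_i$ by $x_i'$ and adding $\Lambda(x_i-x_i')$ to each $Z_I$, $I\in\mathcal D$, preserves all these totals. For typical $J$, inequality (3) shows that this shift lowers the probability of $(Z_I)_{I\in\mathcal D}$ by a factor of at most $e^{\epsilon/2}$. Summing over these vectors and applying Lemma 4 under both inputs gives
$$\Pr_x[\rho\text{ and }J\text{ typical}]\le e^{\epsilon/2+2\eta}\Pr_{x'}[\rho]\le e^\epsilon\Pr_{x'}[\rho].$$
By Lemmas 3(a) and 5, the excluded events have probability less than $\delta$. □

## 4 Counting With Broadcast

With broadcast we can arrange that no honest participant is ever excluded, however many are faulty. The honest total is then the same in every run, so one ballot suffices. We take $\mathcal I$ to be a single interval, $\Lambda=1$ and $h=n-t$.

The list of tokens is now public, which allows two new attacks. A faulty participant can deposit a copy of an honest token, and an audit would not tell the two depositors apart. She can also withdraw a token that an honest participant wished to leave.

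Both are handled by *masked* mixes. In a masked mix one participant, the *receiver*, adds a fresh uniform vector to her message, so that only she can decode the sum. If the receiver is honest and the honest participants are all neighbors, their messages are uniform and independent of their items. Lemma 1 then applies.

Tokens are now elements of $\Sigma^n$, colored by their first coordinate. Whole tokens are mixed over a correspondingly larger field. Set $m=\lceil18n^2\ln(16n^5M/\delta)\rceil$ and $N=n\max(M,m)$.

Pads are exchanged privately, and all other messages are broadcast. The neighbor graph is public and initially complete. To *expel* a participant is to delete all her edges. Each participant works within her connected component $W$, ignores everyone outside it, and stops after at most $n^2$ runs. A run is as follows.

1. Everyone draws a fresh bag. For each $\ell\in W$, the $\ell$th coordinates of all tokens go through a masked mix with receiver $\ell$. These mixes are examined only in an audit.
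2. The whole tokens go through an unmasked mix. There is an audit if it does not decode to $|W|M$ distinct tokens, or if anyone complains that a token of hers is missing.
3. For each listed token $z$ and each name $k\in W$, everyone puts $m$ fresh uniform *keys* from $\Sigma$ into a masked mix. Its receiver is the owner of $z$, who remains anonymous. She decodes a list of $|W|m$ keys, the *certificate* for $(z,k)$. If she cannot, she complains and there is an audit.
4. Each participant $k$ casts her ballot. She *claims* each token $z$ of her withdrawal by broadcasting it with the certificate for $(z,k)$.
5. For each claim, each participant announces a *score*: the number of her own $m$ keys for that mix that appear in the certificate.
6. The run ends with the first applicable rule below.
   - (a) Expel anyone who did not claim $M-1$ distinct listed tokens with certificates of the right size.
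   - (b) Delete any edge whose ends gave some claim scores differing by more than $m/(3n)$.
   - (c) Expel anyone with a claim that received a score below $m/2$.
   - (d) Expel anyone who claimed a token that another participant also claimed.
   - (e) Take the colors of the unclaimed tokens as the tally, and stop.

An audit replaces the rest of the run. Everyone broadcasts her bag, keys, masks and pads for that run. Anyone whose earlier broadcasts, including complaints, differ from those prescribed by these values is expelled. Any edge with mismatched pads is deleted. If neither happens, all holders of a repeated token are expelled.

**Theorem 2.** *Let $h=n-t$ and suppose that (1), with $\Lambda=1$, gives $p\le1/2$. The protocol is $(t,\epsilon,\delta)$-private. For every $f<n$, with probability at least $1-\delta$, all honest participants obtain the same answer within $O(fn+1)$ rounds, and its error is*
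$$O\left(\sqrt{\frac nh}\cdot\frac{\log(1/\delta)}{\epsilon}+\frac fh\cdot\frac{\log(1/\delta)}{\epsilon^2}\right).$$
*Communication and expected running time are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

The first term is a tail bound for noise with standard deviation $O(\sqrt{(n/h)\log(1/\delta)}/\epsilon)$. For $h=\Omega(n)$, this is the order of the Binomial noise in [17].

### 4.1 Accuracy

We show by induction on runs that the honest participants remain a clique. They therefore agree on $W$ and on every decision. Four facts are needed about a run that starts with this clique intact.

*Honest tokens are not copied.* Fix an honest $\ell$. By Lemma 1, the honest $\ell$th coordinates are distinct, and each occurs exactly once in any list to which $\ell$'s mix in Step 1 decodes.

*Honest claims get full honest scores.* By Lemma 1, a certificate decoded by an honest owner under her own name contains all honest keys. Every honest participant gives it score $m$.

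*Honest tokens are not stolen.* Suppose $z$ has an honest owner and $k$ is faulty. The mix for $(z,k)$ is masked and its certificate is never published. Consider the execution in which honest owners suppress their complaints in Step 3. It agrees with the real one whenever Step 4 is reached. In it, the adversary's view before Step 5 is independent of the honest keys in all such mixes. So the owner gives a claim on $z$ by $k$ score zero, except with probability $nm^2/|\Sigma|$.

*Honest scores are close on every claim.* Fix honest $j,j'$. In any key mix, exchange their $a$th keys and adjust their common pad to compensate. This preserves probability and changes no broadcast before Step 5. Condition on the adversary's view at that point and on the $m$ unordered pairs of keys. The assignment within each pair is then uniform, independently across pairs. The difference of the two scores is thus a sum of $m$ independent symmetric variables in $\{-1,0,1\}$. Its absolute value exceeds $m/(3n)$ with probability at most $2e^{-m/(18n^2)}$.

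There are at most $n^2$ runs, with at most $nM$ claims each. The first three facts fail with total probability at most $7N^5/|\Sigma|\le\delta/8$. The fourth fails with total probability at most $\delta/8$. We exclude these failures and the one in Lemma 3(a).

Consider an audit. Honest participants are consistent and agree on their common pads. If everyone is consistent and all pads match, each mix encodes the union of the reported items. If, moreover, no token is repeated, each key mix has exactly one receiver, and there was no ground for an audit. So some token is repeated. By the first fact it is not an honest token, and only faulty participants are expelled.

Now consider Step 6. Rule (a) affects only faulty participants, and by the fourth fact rule (b) deletes no honest edge. Suppose neither applies. Since $W$ is connected, all scores on any one claim lie within $m/3$ of each other. By the second fact, every score on an honest claim is then at least $2m/3$. So rule (c) expels only faulty participants.

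If (c) does not apply either, the third fact shows that no faulty participant has claimed an honest token. So rule (d) expels only faulty participants. Under rule (e), exactly $|W|$ tokens remain, including those left by honest participants, and the tally is sound.

Every unsuccessful run deletes an edge at a faulty vertex. Hence there are at most $f(n-1)+1$ runs. Lemma 2 completes the proof of accuracy.

### 4.2 Privacy

Call a view *good* if no honest edge is deleted, the honest tokens of each run are distinct, and all honest withdrawals are balanced. These are properties of the view, since Step 2 shows the adversary the union of the honest bags. By Section 4.1, a view is good except with probability $\delta/2$.

The conclusion of Lemma 4 holds for good views, with $K=H$. Audited runs do not involve ballots. In a run that reaches Step 4, fix the honest withdrawals and the multiset of tokens left by $H$. The probability of the rest of the recorded run does not depend on who left which token, for three reasons.

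- The honest messages in each mix are uniform subject to their sum.
- These sums involve only pads known to the adversary, the union of the bags, the keys, and uniform masks. A token contributes one mask to each of its key mixes, whoever owns it.
- The absence of honest complaints, the published certificates and the scores are determined by the same data, the withdrawals and the faulty messages.

Summing over placements of the tokens, as in Lemma 4, proves the claim.

Now fix $i$, who we may again assume is not a decoy, and disclose which members of $J=H\setminus\{i\}$ are decoys. This fixed set has size at least $h-1$. By (2), it is typical except with probability less than $\delta/2$. A change in $x_i$ is cancelled by shifting the sum of the decoys' coins by one. As in Section 3.2, inequality (3) gives a probability ratio of at most $e^{\epsilon/2+2\eta}\le e^\epsilon$. □

## 5 Locating the Thresholds

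Both lower bounds let a faulty set run several copies of itself, following Fischer, Lynch and Merritt [19].

### 5.1 Counts Beyond One Half

Without privacy, error zero is trivial for any number of faults: everyone sends her bit to the analyst. With privacy and no broadcast, we reduce to the local model and apply the manipulation idea of Cheu, Smith and Ullman [13].

We use a theorem of Lyu [20] and of Vadhan and Zhang [26]. Suppose two interactive systems $U^0,U^1$ with bounded communication are $(\epsilon,\delta)$-indistinguishable, in both directions, to every adversary. Then there are systems $P^0,P^1,Q^0,Q^1$ such that $U^a$ is equivalent to the mixture
$$\delta Q^a+(1-\delta)\,\frac{e^\epsilon P^a+P^{1-a}}{1+e^\epsilon}.\tag{4}$$

**Theorem 3.** *Let $t=(1/2+\beta)n<n$ be an integer, with $\beta>0$, $\epsilon\le\beta/10$ and $\delta\le1/(20n)$. For every $(t,\epsilon,\delta)$-private counting protocol without broadcast, there are an input and an attack with at most $n/2$ faults under which an honest analyst has error at least $\beta n/2$ with probability at least $2/5$.*

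*Proof.* Split the participants into $G$, of size $t+1$, and its complement $B$. For $j\in G$, let $U_j^a$ consist of participant $j$ with input $a$, together with an honest copy of $B$ with inputs zero. This copy communicates with $j$, but hears nothing from the analyst or from $G\setminus\{j\}$. Its messages to them are discarded.

An adversary controlling the analyst and $G\setminus\{j\}$ can interact with this system arbitrarily, using the real $B$ as the copy. So $U_j^0$ and $U_j^1$ are indistinguishable, and (4) applies.

Consider two executions with an honest analyst. In both, $B$ is faulty and runs a separate copy of itself for each $j\in G$.

In the first, all of $G$ is honest with input 1. Then $S=t+1$.

In the second, all inputs are 0. Each $j\in G$ is also made faulty, independently with probability $1-e^{-\epsilon}$, and then behaves as $P_j^1$. By (4), the mixture $e^{-\epsilon}U_j^0+(1-e^{-\epsilon})P_j^1$ can be coupled to equal $U_j^1$ except with probability $2\delta$. So the analyst's answers in the two executions are within statistical distance $2n\delta\le1/10$.

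By Markov's inequality, the second execution has more than $\beta n$ additional faults with probability at most $1/10$. Otherwise $f\le n/2$ and $[S,S+f]\subseteq[0,n/2]$.

Put $a^*=(1+\beta)n/2$. Consider the event that the first answer is at most $a^*$, and the event that the second exceeds $a^*$ while $f\le n/2$. Each implies error at least $\beta n/2$, and their probabilities add up to at least $4/5$. One of them is therefore at least $2/5$. In the second case, fix the faulty set by averaging. □

### 5.2 General Queries Beyond One Third

The gains of Sections 3 and 4 do not extend to all queries. Let $d=\lfloor n/3\rfloor$. Consider the Hamming distance between the bits of the first $d$ participants and those of the next $d$. This query has sensitivity one. Its difficulty for two parties was discovered by McGregor et al. [21]; we include a short proof for mean squared error.

**Theorem 4.** *Let $\epsilon\le1/2$ and $\delta\le1/200$. Suppose $t\ge n/3$ without broadcast, or $t\ge n/2$ with broadcast. Every $(t,\epsilon,\delta)$-private protocol has mean squared error at least $d/192$ on this query, for uniform inputs and some attack with at most $t$ faults in which the analyst and all $2d$ input holders are honest.*

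*Proof.* Without broadcast, split the participants into sets $A,B,C$ of size at most $t$, with the first string in $A$ and the second in $B$. Fix all other inputs. Let $C$ be faulty and run two copies of itself. One talks only to $A$ and the analyst, and the other only to $B$.

This gives a two-party protocol. One side is $A$, the analyst and the first copy. The other is $B$ and the second copy. Let $\tau$ be the transcript between the sides, with the answer appended. An adversary controlling $A$ and the analyst can produce $\tau$, using the real $C$ as the second copy. An adversary controlling $B$ and the analyst can produce it using the real $C$ as the first. So $\tau$ is private in each of the $2d$ bits. With broadcast, the same holds for the transcript between two halves of the participants, each containing one string.

Write the strings as $X,Y\in\{-1,1\}^d$. They are independent given $\tau$. Let $\Gamma,\Gamma'$ be their covariance matrices given $\tau$. Conditioning on $Y$ shows that
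$$\mathrm{Var}(\langle X,Y\rangle\mid\tau)\ge\mathrm{tr}(\Gamma\Gamma').$$

Put $c_i=\mathbb E[\mathrm{Var}(X_i\mid X_{-i},\tau)\mid\tau]\in[0,1]$, and define $c_i'$ likewise for $Y$. By privacy, any guess of $X_i$ from $(X_{-i},\tau)$ errs with probability at least $(1-\delta)/(1+e^\epsilon)\ge3/8$. The variance of a sign is at least twice the error probability of the best guess. So $\mathbb Ec_i\ge3/4$ and $\Pr[c_i<1/4]\le1/3$. The set $G=\{i:c_i,c_i'\ge1/4\}$ therefore has expected size at least $d/3$.

For every vector $u$ we have $u^{\mathsf T}\Gamma u\ge c_iu_i^2$. Minimizing $u^{\mathsf T}\Gamma u$ over the coordinates outside $G$ gives a quadratic form on $\mathbb R^G$. Its matrix $F$, padded with zeros, satisfies $F\preceq\Gamma$. On $\mathbb R^G$ it is positive definite, with $(F^{-1})_{ii}\le4$. Hadamard's inequality gives $\det F\ge4^{-|G|}$.

Define $F'$ similarly. By the inequality of arithmetic and geometric means,
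$$\mathrm{tr}(\Gamma\Gamma')\ge\mathrm{tr}(FF')\ge|G|/16.$$
Thus every estimate of $\langle X,Y\rangle$ from $\tau$ has mean squared error at least $d/48$. The Hamming distance is $(d-\langle X,Y\rangle)/2$. □

## 6 Generalizations

### 6.1 Real Values and Many Queries

For summands in $[0,1)$ with $k$ binary digits, count each digit separately with parameters $(\epsilon/k,\delta/k)$. Combine the answers with weights $2^{-1},\dots,2^{-k}$. The weights sum to less than one, so the resulting error is at most the largest error of a digit.

Privacy follows from sequential composition, which also covers adaptively chosen queries. Analyses built from noisy sums [5] can therefore be run at the thresholds of Theorems 1 and 2, provided they tolerate the unavoidable influence of false inputs.

### 6.2 Open Participation

The privacy guarantee of Theorem 2 needs only that $h$ of the participants be honest. An adversary who enrolls additional identities cannot break it. Given broadcast, this removes the restriction on voluntary participation noted in [17, Section 5.4].

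An analyst who merely listens to the broadcast can also obtain an answer. It follows every connected component and pools the tallies they produce. All components but one consist of faulty participants, and each contributes at most one bit per member. The pooled tally is therefore sound.

### 6.3 Elections

Set $p=0$ in Section 4. The arguments there give an election for any number of Byzantine faults. Except with probability $\delta$, it terminates with a common tally that includes every honest vote and at most $f$ others. Any two assignments of honest votes with the same total give $(\epsilon,\delta)$-indistinguishable views. In contrast to [9], the faulty participants cannot force an abort.

## 7 Summary of Results

The one-third bound of [17] is necessary for general queries over point-to-point channels, but not for noisy sums. Against a static, unbounded adversary, a private and robust count can be delivered to an analyst with any constant fraction of faults below one half. For small $\epsilon$ this fraction is optimal. With broadcast, any constant fraction below one can be tolerated.

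We leave open whether the same thresholds can be reached with adaptive corruptions or in few rounds. It is also open whether, without broadcast and beyond one third, every honest participant can obtain an answer of comparable accuracy.
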